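# A Short Proof of Length Generalization in the Limit for Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2025) characterize the functions on which an idealized learner of transformers generalizes from short to long inputs: they are those expressible by periodic and local Limit Transformers. We give a short, self-contained proof. A finite-precision transformer with bounded regularizer is sparse, so the required Limit Transformer arises essentially by deleting coordinates. Locality follows from one truncation inequality.

We also correct a boundary error in the original statement, which promises that a learned transformer with context size $n$ is eventually correct up to length $n$. We prove correctness up to length $n-c$ for a constant $c$, and give a counterexample at length $n$. If one further type of positional product is required to be translation-invariant, the same proof gives the original conclusion with $c=0$.

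## 1 Introduction

Transformers trained on short inputs solve longer instances of some tasks and fail on others. Zhou et al. (2024) conjectured that success depends on whether the task has a simple program making limited use of positions. Huang et al. (2025, Theorem 7) turned this idea into a theorem about an idealized learner. For each $n$, the learner fits a transformer with context size $n$ to the target on inputs of length at most $n/2$, while nearly minimizing a regularizer.

The difficulty is that the regularizer does not bound the width. To obtain a finite set of candidate algorithms, the original proof rebuilds each transformer in new coordinates that track products of its parameters. A separate argument, using subsequences and upper and lower limits, bounds the range of positional attention.

We remove both steps. Bounded norms, ranks and precision confine everything that a transformer writes to boundedly many of its *own* coordinates. The range of positional attention is bounded by comparing the learned transformer with its truncation to one fixed context size.

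**Theorem 1 (Informal Version of Theorem 6).** *A function is expressible by a periodic and local Limit Transformer if and only if the learner keeps its regularizer bounded and is eventually correct up to length $n-c$, for some constant $c$. If inner products between the value vectors of positional encodings are also required to be translation-invariant, one can take $c=0$.*

The original theorem asserts $c=0$ without this requirement. In that form it is false (Proposition 7), so we prove both corrections: one keeps the original hypothesis class, and the other keeps the original conclusion. No lemma from earlier work is assumed.

## 2 Model of Transformers

We use the model of Huang et al. (2025).

**Parameterization.** The finite alphabet $\Sigma$ contains a symbol $\mathtt{SOS}$, which begins every input and occurs nowhere else. A transformer has width $d$, depth $L$, $H$ heads per layer and context size $n$. Its parameters are:

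- token embeddings $E_\sigma$ and positional encodings $\mathbf p_1,\dots,\mathbf p_n$ in $\mathbb R^d$;
- $d\times d$ matrices $K_{l,h},Q_{l,h},V_{l,h},A_l,B_l$ and biases $\mathbf b_l\in\mathbb R^d$;
- an unembedding matrix $U\in\mathbb R^{|\Sigma|\times d}$.

We write $W_{l,h}=K_{l,h}^TQ_{l,h}$ and often omit the indices $l,h$.

**Computation of Activations and Outputs.** An input $x$ is presented at an offset $o\ge0$ with $|x|+o\le n$. Initially $y_i=E_{x_i}+\mathbf p_{i+o}$. Each head computes logits and weights
$$a_{ij}=y_j^TWy_i,\qquad w_{ij}=\big[\exp(\log|x|\cdot[a_{ij}])\big]\qquad(j\le i),$$
where $[\cdot]$ rounds to the nearest multiple of $2^{-q}$, with a fixed rule for ties. Layer $l$ performs the update
$$Y_i=y_i+\sum_{h}\frac{\sum_{j\le i}w^{(l,h)}_{ij}V_{l,h}y_j}{\sum_{j\le i}w^{(l,h)}_{ij}},\qquad y_i\leftarrow Y_i+B_l\psi_l(A_lY_i+\mathbf b_l).$$
Each coordinate of $\psi_l$ is ReLU or the Heaviside function $\operatorname{hs}$. The output $T(x,o)$ lists the vectors $Uy_i$ after the last layer.

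A target function $f$ assigns to each input $x$ an element of $\mathbb R^{|x|\times|\Sigma|}$. We say that $T$ *matches $f$ up to length $k$* if $T(x,o)=f(x)$ for all $|x|\le k$ and all admissible $o$.

**Conventions.** Parameters have *precision $p$* if their entries are integer multiples of $2^{-p}$. The precisions $p$ and $q$ are separate nonnegative integers. The function $\operatorname{hs}$ equals $1$ on positive numbers and may be taken to be either $0$ or $-1$ on negative ones. A head whose weights all round to zero outputs zero.

## 3 Theoretical Framework

The definitions below are those of Huang et al. (2025, Section 3 and Appendices F.1–F.2), except for the class $\Theta_n^+$.

### 3.1 Limit Transformers

**Definition 2.** A *Limit Transformer* has infinite context size and logits
$$a_{ij}=y_j^TW_{l,h}y_i+\phi_{l,h}(j,i).$$
Its parameters and the values of the $\phi_{l,h}$ have a common finite precision. It is *periodic* if its positional encodings are periodic. It is *local* if, for $j\le i$, each $\phi_{l,h}(j,i)$ depends only on $i-j$ and vanishes when $i-j$ is large. We then write $\phi_{l,h}(i-j)$. It *expresses* $f$ if its output at offset $0$ is $f(x)$ for every $x$.

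### 3.2 Definition of Inference Procedure

A *path* is a product $P=V_{l_k,h_k}\cdots V_{l_1,h_1}$ with $l_1<\dots<l_k$. The empty path is the identity. The *product functions* are
$$(Pv)^TW_{l,h}(P'v')\qquad\text{and}\qquad u^TPv.$$
Here $P,P'$ are paths, $u^T$ is a row of $U$ or of some $A_l$, and each of $v,v'$ is a token embedding, a positional encoding or a column of some $B_l$.

**Definition 3 (Hypothesis Class).** $\Theta_n$ consists of the finite-precision transformers with context size $n$, of any width, in which

1. each product function with one positional argument is independent of the position;
2. each product function with two positional arguments $\mathbf p_s,\mathbf p_t$ depends only on $t-s$.

The subclass $\Theta_n^+$ also requires each $\mathbf p_s^TV_{l,h}^TV_{l,h}\mathbf p_t$ to depend only on $t-s$.

**Definition 4 (Regularizer).** $\mathcal R(T)$ is the sum of

- $L+H+p+q+\max\operatorname{rank}V_{l,h}$;
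- the spectral norms $\max\|W_{l,h}\|$, $\max\|V_{l,h}\|$ and $\|U\|$;
- the Frobenius norms $\max\|A_l\|_F$ and $\max\|B_l\|_F$;
- the Euclidean norms $\max\|\mathbf p_t\|$, $\max\|E_\sigma\|$ and $\max\|\mathbf b_l\|$;
- the *positional penalty* $\sum_{l,h}\sum_{t=1}^n|\mathbf p_1^TW_{l,h}\mathbf p_t|^2$.

**Definition 5 (Inference Procedure).** Let $\mathcal U_n$ be the set of $T\in\Theta_n$ matching $f$ up to length $n/2$, and let $r_n=\inf_{T\in\mathcal U_n}\mathcal R(T)$, with $\inf\emptyset=\infty$. A *run* is a sequence $T_n\in\mathcal U_n$ with $\mathcal R(T_n)\le r_n+1/n$. The procedure over $\Theta_n^+$ is defined in the same way.

### 3.3 Main Result: Convergence of Inference Procedure

**Theorem 6 (Guaranteed Length Generalization in the Limit).** *For the Inference Procedure over either $\Theta_n$ or $\Theta_n^+$, these conditions on $f$ are equivalent:*

1. *Some periodic and local Limit Transformer expresses $f$.*
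2. *Runs exist, and there are constants $c,N_0$ such that, in every run, $\sup_n\mathcal R(T_n)<\infty$ and $T_n$ matches $f$ up to length $n-c$ for all $n>N_0$.*

*Over $\Theta_n^+$, the equivalence holds with $c=0$.*

The proof occupies Appendices B and C. The original statement is the case of $\Theta_n$ with $c=0$, which cannot be added:

**Proposition 7.** *There are a function $f$ satisfying condition 1 and a run over $\Theta_n$ such that, for every sufficiently large $n$, $T_n$ disagrees with $f$ on an input of length $n$.*

This is proved in Appendix D. It plays no part in the proof of Theorem 6.

## 4 Discussion

**Relation to the Original Proof.** We retain the plan of Huang et al. (2025): translate in both directions, derive locality from minimality by truncation, and eliminate finitely many wrong candidates. The last step goes back to Gold (1967).

Several smaller ideas are also theirs. They count nonzero weights to bound the number of MLP units, and they obtain periodicity by the pigeonhole principle. They explain their translation by expanding activations along paths, a device also found in Elhage et al. (2021). In the other direction, they use one-hot positions and recover residues from the attention paid to $\mathtt{SOS}$.

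There are three simplifications here.

1. Counting nonzero entries also works for value matrices, embeddings and individual positional encodings. This removes the new coordinate system and the five simultaneous inductive claims of their Appendix F.4.
2. Inequality (1) below replaces the subsequence analysis of their Appendix B.1.
3. A cyclic symmetry replaces the case-by-case check of translation invariance in their Appendix F.3.

**Length Generalization of Transformers.** Sarrof et al. (2026) extend the framework to growing alphabets, with a modified regularizer and a proof modeled on the original. Jiang et al. (2025) work with relative or no positional encodings, where the translation-invariance condition is not needed. Chen et al. (2025), Izzo et al. (2026) and Yang et al. (2026) study how long the training inputs must be in related models.

**Limitations.** The learner is idealized, and we give no bound on $N_0$. The sparsity argument relies on the regularizer charging for precision. Proposition 7 refutes the guarantee for *every* run over $\Theta_n$, which is what Huang et al. assert. We do not determine whether *some* run over $\Theta_n$ always achieves $c=0$.

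## 5 Conclusion

The characterization of length generalization by Limit Transformers follows from sparsity, the pigeonhole principle and one truncation. Under the original definitions it covers all but boundedly many lengths in the context window. One additional invariance condition extends it to the entire window.

## References

- T. Chen, T. Ma, Z. Li. Non-asymptotic length generalization. arXiv:2506.03085, 2025.
- N. Elhage et al. A mathematical framework for transformer circuits. *Transformer Circuits Thread*, 2021.
- E. M. Gold. Language identification in the limit. *Information and Control* 10:447–474, 1967.
- X. Huang, A. Yang, S. Bhattamishra, Y. Sarrof, A. Krebs, H. Zhou, P. Nakkiran, M. Hahn. A formal framework for understanding length generalization in transformers. *ICLR*, 2025. arXiv:2410.02140.
- I. S. Iokhvidov. On the rank of Toeplitz matrices. *Math. USSR-Sbornik* 5(1):25–37, 1968.
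- Z. Izzo, E. Nichani, J. D. Lee. Quantitative bounds for length generalization in transformers. *ICLR*, 2026. arXiv:2510.27015.
- H. Jiang, M. Hahn, G. Zetzsche, A. W. Lin. Softmax transformers are Turing-complete. arXiv:2511.20038, 2025.
- Y. Sarrof, Y. Du, K. Stein, A. Koller, S. Thiébaux, M. Hahn. On the ability of transformers to verify plans. *ICML*, 2026. arXiv:2603.19954.
- A. Yang, P. Bergsträßer, G. Zetzsche, D. Chiang, A. W. Lin. Length generalization bounds for transformers. *ICML*, 2026. arXiv:2603.02238.
- H. Zhou et al. What algorithms can transformers learn? A study in length generalization. *ICLR*, 2024.

## A FAQ

**(1)** *Where does the original proof lose the last few lengths?*

The first lemma of Appendix F.4 in Huang et al. (2025) says that a bounded, finite-precision, translation-invariant product of bounded rank has a bounded period across the whole window. However, the $n\times n$ matrix with a single $1$ in position $(1,n)$ has rank one and is constant along diagonals. Such corner terms are familiar from the rank theory of Toeplitz matrices (see Iokhvidov, 1968). The pigeonhole argument controls only distances up to $n-O(1)$.

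**(2)** *Why does Proposition 7 need more than this matrix?*

The regularizer might have excluded corner terms by making them expensive. To refute the statement itself, one must exhibit such a term in a transformer that the learner is allowed to choose.

## B Proof of Theorem 6

**High-Level Proof Sketch.** Both conditions are equivalent to $\sup_n r_n<\infty$. Under this bound, minimality confines positional attention to a fixed range. The translation of Lemma 9 then leaves finitely many Limit Transformers, and the training data eliminate the wrong ones.

**Formal Proof.** Fix either hypothesis class and put $r=\sup_nr_n$. Condition 1 implies $r<\infty$ by Lemma 8. Condition 2 implies it because $r_n\le\mathcal R(T_n)$. We now assume $r<\infty$ and derive both conditions.

Runs exist, and every run satisfies $\mathcal R(T_n)\le C:=\lceil r\rceil+1$. Put $\varepsilon=2^{-8C}$ and choose $\tau$ with $r_\tau>r-\varepsilon/2$.

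Let $n>\max(\tau,2/\varepsilon)$. Discarding the positions of $T_n$ beyond $\tau$ gives a member of $\mathcal U_\tau$. This removes the terms with $t>\tau$ from the positional penalty and increases no other part of $\mathcal R$. Hence
$$\sum_{l,h}\sum_{t=\tau+1}^n|\mathbf p_1^TW_{l,h}\mathbf p_t|^2\;\le\;\mathcal R(T_n)-r_\tau\;\le\;r+\frac1n-r_\tau\;<\;\varepsilon.\tag{1}$$
Each $\mathbf p_1^TK^TQ\,\mathbf p_t$ is a multiple of $2^{-4C}$, so every term on the left is zero.

Take $c$ from Lemma 9, and for $n>\max(c,\tau,2/\varepsilon)$ let $\tilde T_n$ be the translation of $T_n$. By (1), its functions $\phi_{l,h}(u)$ vanish for $u\ge\tau$. Their other values are multiples of $2^{-4C}$ of magnitude at most $\sqrt C$. By Lemma 9(b), all these $\tilde T_n$ therefore lie in one finite set $\mathcal Q$ of periodic and local Limit Transformers, independent of the run.

Choose $\ell$ so that each member of $\mathcal Q$ that does not express $f$ errs on an input of length at most $\ell$. Once also $n\ge\max(2\ell,\ell+c)$, we have
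$$\tilde T_n(x,0)=T_n(x,0)=f(x)\qquad(|x|\le\ell).$$
Thus $\tilde T_n$ expresses $f$, which is condition 1. By Lemma 9(c), $T_n$ matches $f$ up to length $n-c$, and up to length $n$ over $\Theta_n^+$. This is condition 2. ∎

## C Translating between Transformers and Limit Transformers

In this appendix, a prescribed matrix $W$ is realized by taking $K=I$ and $Q=W$.

### C.1 From Limit Transformers to Transformers

**Lemma 8.** *If a periodic and local Limit Transformer expresses $f$, then there are $\hat T_n\in\Theta_n^+$ matching $f$ up to length $n$, with $\sup_n\mathcal R(\hat T_n)<\infty$.*

*Proof.* Let the Limit Transformer have width $d$, period $\Delta$ and rounding precision $q$. We keep $q$ and prepend two layers that produce $E_{x_i}+\mathbf p_i$ at every offset. The residual stream consists of

- a main block $\mathbb R^d$;
- three cyclic blocks, with bases $(e_t)_{t\in\mathbb Z/n}$, $(\rho_t)_{t\in\mathbb Z/\Delta}$ and $(\rho'_t)_{t\in\mathbb Z/\Delta}$;
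- two flags, with unit vectors $\xi,\xi'$, and scratch coordinates $z_1,\dots,z_\Delta$.

Position $t$ is encoded as $\hat{\mathbf p}_t=e_t+\rho_t$. A token $\sigma\ne\mathtt{SOS}$ is embedded as $E_\sigma+\xi'$, and $\mathtt{SOS}$ as
$$E_{\mathtt{SOS}}+\mathbf p_1-\sum_{s=1}^\Delta\mathbf p_s+\xi.$$
Unspecified weights are zero.

**Layers 1 and 2: Recovering the Residue.** Layer 1 has a head with $W=0$ and $V=\sum_t\rho'_t\rho_t^T$. It writes $\frac1j\sum_{k\le j}\rho'_{k+o}$ at position $j$.

In layer 2, head $s\in\{1,\dots,\Delta\}$ has a value matrix copying the flag $\xi$ into $z_s$, and
$$W=(q+2)\Big(\sum_t\rho'_t\rho_{t+s-1}^T-\xi\,\xi'^T\Big).$$
Consider a query $i>1$. Keys $j>1$ have nonnegative logits, hence weights at least $1$. The key $j=1$ has logit $0$ if $i\equiv s\pmod\Delta$, and logit $-(q+2)$ otherwise. In the second case its weight is at most $2^{-q-2}$ before rounding, and so rounds to zero. Thus $z_s>0$ if $i\equiv s$, and $z_s=0$ otherwise. At $i=1$, every $z_s$ equals $1$.

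For $z\ge0$, the indicator $\mathbf 1[z>0]$ equals $\operatorname{hs}(z)-\operatorname{hs}(-z)$ or half of it, depending on the convention. The MLP of layer 2 uses this to add $\sum_s\mathbf 1[z_s>0]\,\mathbf p_s$ to the main block. That block now holds $E_{x_i}+\mathbf p_i$ at every $i$, including $i=1$.

**Higher Layers: Simulation.** The remaining layers act on the main block as in the Limit Transformer. To each $W_{l,h}$ we add the circulant matrix
$$\sum_{u=0}^{n-1}\phi_{l,h}(u)\sum_{t\in\mathbb Z/n}e_te_{t+u}^T.$$
It contributes exactly $\phi_{l,h}(i-j)$ to the logit for $j\le i$. Hence $\hat T_n(x,o)=f(x)$.

**Translation Invariance.** Let $Z$ shift the three cyclic bases by one and fix all other coordinates. It is orthogonal and commutes with every $V$ and $W$, hence also with their transposes. It fixes the token embeddings, the columns of each $B_l$, and the rows of $U$ and each $A_l$. Since $\hat{\mathbf p}_{t+1}=Z\hat{\mathbf p}_t$, shifting all positional arguments by one preserves every product in Definition 3. So $\hat T_n\in\Theta_n^+$.

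**Bounding the Regularizer.** Each circulant has spectral norm at most $\sum_u|\phi_{l,h}(u)|$, and the positional penalty is at most $\sum_{l,h,u}\phi_{l,h}(u)^2$. Both sums are finite by locality. Also $\|\hat{\mathbf p}_t\|=\sqrt2$, one precision suffices for all $n$, and all other nonzero blocks are independent of $n$. ∎

### C.2 From Transformers to Limit Transformers

**Lemma 9.** *For each positive integer $C$ there is $c$ with the following property. For every $T\in\Theta_n$ with $n>c$ and $\mathcal R(T)\le C$, there is a periodic Limit Transformer $\tilde T$ such that:*

- *(a) $\phi_{l,h}(u)=\mathbf p_1^TW_{l,h}\mathbf p_{1+u}$ for $0\le u<n$, and $\phi_{l,h}(u)=0$ otherwise;*
- *(b) all other data of $\tilde T$ lie in a finite set depending only on $C$ and $\Sigma$;*
- *(c) $\tilde T(x,0)=T(x,o)$ at every admissible offset whenever $|x|\le n-c$. If $T\in\Theta_n^+$, this holds whenever $|x|\le n$.*

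*Proof.* Throughout, "bounded" means bounded in terms of $C$ and $|\Sigma|$.

**Step 1: Sparsity.** All parameters are multiples of $2^{-C}$, so an array of Frobenius norm $F$ has at most $4^CF^2$ nonzero entries. Moreover, $\|M\|_F^2\le\operatorname{rank}(M)\|M\|^2$, which bounds the Frobenius norms of $U$ and of each $V$. Therefore each of
$$E_\sigma,\quad U,\quad V_{l,h},\quad A_l,\quad B_l,\quad\mathbf b_l$$
has boundedly many nonzero entries, and there are boundedly many such arrays. Let $S\subseteq\{1,\dots,d\}$ collect the indices of all coordinates and hidden units occurring in these entries. Then $|S|$ is bounded. Each individual $\mathbf p_t$ also has support of bounded size.

**Step 2: Periodicity.** The *signature* of a position $t$ is the list of restrictions to $S$ of $\mathbf p_t$ and of all vectors $W_{l,h}\mathbf p_t$ and $W_{l,h}^T\mathbf p_t$. It consists of boundedly many bounded multiples of $2^{-3C}$. Let $c$ be a bound on the number of possible signatures. Two of the first $c+1$ positions, say $t_0$ and $t_0+\Delta$, have the same signature. Note that $1\le t_0,\Delta\le c$.

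Call a product $g(s,t)=(P\mathbf p_s)^TW(P'\mathbf p_t)$ *mediated* if at least one of its paths is nonempty. A nonempty path reads and writes only coordinates in $S$, so $g$ depends on $s$ and $t$ only through their signatures. Write $g(s,t)=G(t-s)$ and $J=[t_0-n,\,n-t_0]$. We claim that
$$G(u)=G(u-\Delta)\qquad\text{whenever }u,\,u-\Delta\in J.\tag{2}$$
If $u\ge0$, take $t=t_0+u\le n$ and use $g(t_0,t)=g(t_0+\Delta,t)$. If $u<0$, take $s=t_0+\Delta-u\le n$ and use $g(s,t_0+\Delta)=g(s,t_0)$.

If $T\in\Theta_n^+$, we can enlarge $J$ to $[1-n,n-1]$. Indeed, $\|V(\mathbf p_t-\mathbf p_{t+\Delta})\|^2$ is independent of $t$ and vanishes at $t_0$. So $g$ is $\Delta$-periodic in an argument whose path is nonempty, say the second (the other case is symmetric). The integers $0,u-\Delta,u$ differ pairwise by at most $n-1$, so they have a translate $s,t-\Delta,t$ in $[1,n]$. Then $g(s,t)=g(s,t-\Delta)$ gives (2).

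Fix $x$ and $o$ as in (c). In both cases, $J$ contains every integer of absolute value less than $\max(|x|,\Delta)$. Write $\bar\imath\in\{1,\dots,\Delta\}$ for the residue of $i$. By (2), every mediated product satisfies
$$g(j+o,i+o)=g(\bar\jmath,\bar\imath)\qquad(1\le i,j\le|x|).\tag{3}$$

**Step 3: Construction.** Let $\tilde T$ operate on $\mathbb R^d\oplus\mathbb R^d$, with positional encodings $(\mathbf p_{\bar\imath},\mathbf p_{\bar\imath})$, attention matrices $W\oplus(-W)$, and $\phi$ as in (a). Everything else is as in $T$ and acts on the first summand. The second summand never changes. If $\tilde y_i$ denotes the first summand, the logits are
$$\tilde y_j^TW\tilde y_i-\mathbf p_{\bar\jmath}^TW\mathbf p_{\bar\imath}+\phi(i-j).\tag{4}$$

In both summands, delete every index outside $S$ and the supports of $\mathbf p_1,\dots,\mathbf p_\Delta$. The deleted coordinates are always zero, and the deleted hidden units have no output weights, so the computation is unchanged. What remains has bounded width, depth, head count, period and rounding precision. Its entries are bounded multiples of $2^{-2C}$. This proves (b).

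**Step 4: Correctness.** We show by induction over the attention and MLP blocks that the activations of $T$ have the form
$$y_i=\mathbf p_{i+o}+\sum_{P,v}\lambda_{i,P,v}\,Pv+\sum_{P\text{ nonempty}}\ \sum_{j\le i}\mu_{i,P,j}\,P\mathbf p_{j+o},\tag{5}$$
and that $\tilde y_i$ is the same expression, *with the same coefficients*, after each $\mathbf p_{k+o}$ is replaced by $\mathbf p_{\bar k}$. Here $v$ ranges over token embeddings and columns of the $B_l$, and $P$ over paths through the blocks already traversed. This holds at the input.

For an attention block, expand $y_j^TWy_i$ and (4) using (5). The term $\mathbf p_{j+o}^TW\mathbf p_{i+o}$ equals $\phi(i-j)$, and (4) replaces its counterpart by precisely this value. Every other term is a common coefficient times a product function. These product functions agree in the two models:

- those with no positional argument are identical;
- those with one agree by Definition 3;
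- those with two are mediated, and agree by (3).

The logits, and hence the rounded attention weights, therefore coincide. Adding the same weighted averages of $Vy_j$ and $V\tilde y_j$ preserves the claim.

For an MLP block, each pre-activation is a bias plus a combination of product functions with at most one positional argument. The hidden activations thus coincide, and both models add the same combination of columns of $B_l$. This completes the induction.

The same reasoning applied to the rows of $U$ gives $Uy_i=U\tilde y_i$, proving (c). ∎

## D Failure at the End of the Context Window

We prove Proposition 7. We construct a target for which the minimum of $\mathcal R$ can be computed exactly and is attained with some heads left idle. These heads can carry a corner term at no cost.

**The Target.** Let
$$m=2000,\qquad k=m(m^2-m+1),\qquad\eta=\tfrac14,\qquad\Sigma=\{\mathtt{SOS},\sigma_0,\dots,\sigma_k\}.$$
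For $n>\tau\ge1$, we define $T_{n,\tau}$ with $L=H=m$, $p=2$, $q=0$ and zero MLP weights. It has a token coordinate and an output coordinate for each symbol, a coordinate for each position, and two further coordinates $\alpha,\beta$.

Embeddings and positional encodings are $\eta$ times the corresponding unit vectors. The matrix $U$ is $\eta$ times the projection onto the output coordinates, and every $K$ is $\eta I$. A head *copies* one coordinate into another if the corresponding entry of $V$ is $\eta$. Unspecified entries of $V$ and $Q$ are zero. The heads are as follows.

- In layer 1, $512$ heads copy the token coordinate of $\sigma_0$ into $\alpha$. Another $m-514$ heads are idle.
- In layer 2, one *distance head* copies the token coordinate of $\mathtt{SOS}$ into the output coordinate of $\sigma_0$. Its $Q$ has entry $\eta$ at the (key, query) pair ($\alpha$, token $\sigma_0$) and at all pairs (position $t$, position $t+\tau$).
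- The other $m^2-m+1$ heads are *frequency heads*. They divide $\sigma_1,\dots,\sigma_k$ into groups of $m$, and each copies the token coordinates of its group into their output coordinates.

For $s\ge1$, output $\sigma_s$ is $\eta^3$ times the relative frequency of $\sigma_s$ in the prefix. If $\nu_j$ is the relative frequency of $\sigma_0$ in $x_1\dots x_j$, the distance head has logits
$$\frac{\nu_j}{2}\,\mathbf 1[x_i=\sigma_0]+\frac1{256}\,\mathbf 1[i-j=\tau].$$
Thus the $T_{n,\tau}$ compute a single function $f_\tau$. It is expressed by a Limit Transformer with zero positional encodings and one nonzero local $\phi$.

There are infinitely many distinct $f_\tau$. At the last position of $\mathtt{SOS}\,\sigma_0^{\tau+255}$, the key $j=256$ has logit $257/512$, which rounds to $1$, while all other logits round to $0$. For any $\tau'\ge\tau+256$, attention on this input is uniform. The weights on $\mathtt{SOS}$ differ, so $f_{\tau'}\ne f_\tau$.

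Each $V$ and $Q$ has at most one nonzero entry in each row and column, and the largest rank of a value matrix is $m$. Hence
$$\mathcal R(T_{n,\tau})=R^*:=3m+2+4\eta+\eta^2+\eta^8.$$

**Inserting the Corner Term.** Obtain $T'_{n,\tau}$ by two changes. Let $1024$ idle heads copy the coordinate of position $1$ into $\beta$. In one frequency head of layer 2, set the entry of $Q$ at ($\beta$, position $n$) to $\eta$. The regularizer remains $R^*$.

Both transformers belong to $\Theta_n$. Paths applied to positional encodings stay within the position coordinates and $\beta$, while paths applied to tokens avoid these coordinates. No $W$ connects the two groups, and $U$ does not read the first. So product functions with one positional argument vanish. Those with two are multiples of $\mathbf 1[t-s=\tau]$ or of
$$\mathbf 1[s=1,\ t=n]=\mathbf 1[t-s=n-1].$$

The changes affect the output only if the input occupies both positions $1$ and $n$. Hence $T'_{n,\tau}$ matches $f_\tau$ up to length $n-1$. At length $n$, the modified head has logits
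$$a_{nj}=\frac{1024\eta^2}{j}\cdot\eta^3=\frac1j,$$
so it gives $\mathtt{SOS}$ more than its uniform share of attention. For a letter $\sigma$ in this head's group, the output on $\mathtt{SOS}\,\sigma^{n-1}$ is therefore wrong.

**Optimality.** It remains to choose $\tau$ so that $r_n=R^*$ for all large $n$. Apply Lemma 9 with $C=\lceil R^*\rceil$. Transformers with zero positional penalty translate into only finitely many Limit Transformers. Fix $\tau$ such that none of these expresses $f=f_\tau$.

Let $n$ be large, and let $T\in\mathcal U_n$ satisfy $\mathcal R(T)\le R^*$. From now on, $L,H,p$ refer to $T$, and $\kappa$ denotes its largest value rank. We bound two disjoint parts of $\mathcal R(T)$.

*Precision, norms and penalty.* Each of the finitely many Limit Transformers above errs on some fixed input. For large $n$, Lemma 9(c) therefore forces $T$ to have a nonzero positional penalty. In particular, some $W$ and some $\mathbf p_t$ are nonzero. Since the output of $f$ depends on earlier tokens, $U$, some $V$ and some $E_\sigma$ are nonzero too. These terms and the precision contribute at least
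$$p+4\cdot2^{-p}+2^{-2p}+2^{-8p}.$$
At $p=2$ this equals $R^*-3m<3.1$. At every other integer $p\ge0$ it exceeds $3.25$.

*Depth, heads and rank.* Consider inputs of length $N=\lfloor n/2\rfloor$ ending in $\sigma_0$, at offset $0$. At the last position, fix the sign ($-$, $0$ or $+$) of the pre-activation of every hidden unit with nonzero output weights. The output there is then an affine function of the $LH$ head outputs, which lie in a space of dimension at most $LH\kappa$. By Step 1 of Lemma 9, the number of sign patterns is at most some $D$ independent of $n$ and $T$. So these outputs lie in at most $D$ affine subspaces of dimension at most $LH\kappa$.

On the same inputs, the $k$ frequency outputs of $f$ take every value in the grid
$$\frac{\eta^3}{N}\{0,\dots,M\}^k,\qquad M=\Big\lfloor\frac{N-2}{k}\Big\rfloor.$$
A proper affine subspace of $\mathbb R^k$ contains at most $(M+1)^{k-1}$ of these points, because one coordinate is determined by the others. Once $M+1>D$, we obtain $LH\kappa\ge k>m^2(m-1)$. Three nonnegative integers with sum at most $3m-1$ have product at most $m^2(m-1)$. Hence $L+H+\kappa\ge3m$.

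The two bounds give $\mathcal R(T)\ge R^*$. Thus, for all large $n$, the transformer $T'_{n,\tau}$ minimizes $\mathcal R$ over $\mathcal U_n$ and errs at length $n$. By Lemma 8, admissible choices exist for the finitely many smaller $n$, which completes the run. ∎

**Remark 10.** If precisions are required to be positive, the same proof works with $q=1$, with $256$ heads writing to $\alpha$ instead of $512$, and with $R^*$ increased by one.
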